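# Limits on the Recovery Thresholds of LAMA over All Constellations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LAMA detector of Jeon, Ghods, Maleki, and Studer is governed by two thresholds on the ratio of transmitters to receivers: the minimum recovery threshold (MRT) and the exact recovery threshold (ERT). Both have been computed numerically for a list of standard constellations. We study how far they can move when the constellation is arbitrary, for i.i.d. Gaussian channels in the large-system limit with known prior and noise variance.

Every finite real or separable constellation, with any prior, has MRT at least $0.72$, and large PAM constellations show that this cannot be raised to $0.7371$. Every finite complex constellation has MRT at least $0.632$. Large hexagonal constellations have MRT below $5/7$, so they are strictly worse than all separable ones.

In the other direction, the supremum over complex constellations of $M$ equally likely points is asymptotic to $M/\ln M$ for the ERT and to $2\sqrt{\pi}\,M/(\ln M)^{3/2}$ for the MRT. Using state evolution, we also show that LAMA recovers the posterior marginals at every noise level below the MRT, and fails to do so at some noise levels above it.

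## I. Introduction

We study the detection of a vector $\mathbf s\in\mathcal O^{M_T}$ from $\mathbf y=\mathbf H\mathbf s+\mathbf n$, where $\mathcal O$ is a finite constellation, $\mathbf H$ is a known $M_R\times M_T$ matrix with i.i.d. Gaussian entries, and $\mathbf n$ is Gaussian noise. The symbol error rate is minimized by the individually optimal (IO) detector

$$s_\ell^{\rm IO}=\arg\max_{x\in\mathcal O}\ \Pr(s_\ell=x\mid \mathbf y,\mathbf H).$$

Jeon, Ghods, Maleki, and Studer [1] proposed LAMA, an approximate message passing (AMP) algorithm for this problem, and described it by two thresholds on the system ratio $\beta=M_T/M_R$. Below the MRT $\beta^{\min}_{\mathcal O}$, its state evolution has a single fixed point at every noise level. Below the ERT $\beta^{\max}_{\mathcal O}$, its error vanishes in the absence of noise. For the constellations in [1, Table II], the MRT lies between $0.786$ and $2.951$, and the ERT between $1.075$ and $4.171$.

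There are two ways to try to improve these guarantees. One can ask for a system ratio that works for all constellations at once, or one can design the constellation to make the thresholds large. We bound both improvements from both sides.

### A. Application Examples

*1) Massive MIMO with shaped constellations:* Our lower bounds do not depend on the positions or probabilities of the points. For example, at the ratio $\beta=1/2$ of the $128\times64$ system in [1], no geometric or probabilistic shaping can destroy the asymptotic optimality of LAMA.

*2) Bayesian linear regression:* For real Gaussian designs, $1.39$ samples per parameter make AMP asymptotically Bayes-optimal for every finitely supported i.i.d. prior and every noise level. With $1.356$ samples per parameter this is false.

*3) Overloaded systems:* Equiprobable constellations with arbitrarily large ERT and MRT exist. We determine asymptotically how many points they need.

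### B. Relevant Prior Results

The large-system behavior of IO detection was predicted in [3], [4]. For real-valued systems, it was proved under various hypotheses in [5]–[7]. These works give criteria for the optimality of message passing that must be checked for each prior.

It is known that some prior-independent guarantee exists. This follows from the moment bounds in [8], and Montanari and Wu [9, Lemma E.1] prove uniqueness of the fixed point for a large enough sampling ratio. A posterior covariance bound of Dytso *et al.* [10] gives $\beta^{\min}_{\mathcal O}\ge1/3$ for real constellations and $\beta^{\min}_{\mathcal O}\ge1/4$ for complex ones. The growth of such bounds with the dimension of the symbols is determined in [11]. Our concern is the value of the constant in dimensions one and two, for which we know of no earlier bound close to ours.

Large thresholds are known to arise from very unequal probabilities, as with sparse priors [12]. Unequal user powers also help iterative receivers [13]. We know of no earlier determination of the largest thresholds for identically distributed, equiprobable symbols.

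### C. Contributions

Table I summarizes the results. The infima are over all finite constellations and priors. The suprema are over constellations of $M$ equally likely points, as $M\to\infty$.

**Table I. Range of the recovery thresholds**

| | Real system | Complex system |
|---|---|---|
| $\inf\beta^{\min}_{\mathcal O}$ | in $[0.72,\ 0.7371]$ | in $[0.632,\ 0.7143]$ |
| $\sup\beta^{\min}_{\mathcal O}$ | $\sim\sqrt\pi\,M/(\ln M)^{3/2}$ | $\sim2\sqrt\pi\,M/(\ln M)^{3/2}$ |
| $\sup\beta^{\max}_{\mathcal O}$ | $\sim M/(2\ln M)$ | $\sim M/\ln M$ |

- We locate the smallest real MRT to within $2.4\%$. No real constellation is much harder for LAMA than PAM.
- We show that the smallest complex MRT is strictly below the smallest real one.
- We find the largest ERT and MRT with sharp leading constants. One family of constellations attains both.
- We show that the MRT is the exact boundary for recovering the posterior marginals at all noise levels. The proof does not need the exchange-of-limits assumption (A3) of [1].

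We do not determine the two infima exactly.

### D. Notation

We put $d=1$ for real systems and $d=2$ for complex systems, and identify $\mathbb C$ with $\mathbb R^2$. The standard Gaussian density, in the dimension of its argument, is $\varphi$. The average of a periodic function over one period is $\langle\cdot\rangle$.

### E. Paper Outline

Section II recalls LAMA and its thresholds. Sections III and IV treat the smallest and the largest thresholds. Section V relates the methods to prior art, and Section VI concludes. The proofs are in the appendices.

## II. LAMA and Its Recovery Thresholds

### A. System Model and Assumptions

The entries of $\mathbf s$ are i.i.d. copies of a random variable $S$ with finite support $\mathcal O$, where $|\mathcal O|\ge2$. The word "constellation" includes the prior. The entries of $\mathbf H$ and $\mathbf n$ are independent centered Gaussians with variances $1/M_R$ and $N_0>0$, and are circularly symmetric if $d=2$. The receiver knows $\mathbf H$, $N_0$, and the prior. In the *large-system limit*, $M_T\to\infty$ and $M_T/M_R\to\beta$.

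Let $Z$ be a real or complex standard Gaussian with $\mathbb E|Z|^2=1$. Let $\mathsf F(z,\sigma^2)$ and $\mathsf G(z,\sigma^2)$ be the mean and variance of $S$ given $S+\sigma Z=z$. The mean-squared error (MSE) function is

$$\Psi(\sigma^2)=\mathbb E\,|S-\mathsf F(S+\sigma Z,\sigma^2)|^2 .$$

### B. LAMA and State Evolution

LAMA starts from $\hat{\mathbf s}^1=\mathbb E\mathbf s$, $\mathbf r^1=\mathbf y-\mathbf H\hat{\mathbf s}^1$, and $\gamma_1^2=N_0+\beta\operatorname{Var}S$. It then iterates

$$\begin{aligned}
\mathbf z^t&=\hat{\mathbf s}^t+\mathbf H^{\rm H}\mathbf r^t, &
\hat{\mathbf s}^{t+1}&=\mathsf F(\mathbf z^t,\gamma_t^2),\\
\gamma_{t+1}^2&=N_0+\frac{\beta}{M_T}\sum_\ell\mathsf G(z^t_\ell,\gamma_t^2),\qquad &
\mathbf r^{t+1}&=\mathbf y-\mathbf H\hat{\mathbf s}^{t+1}+b_t\mathbf r^t,
\end{aligned}$$

where $b_t=(\gamma_{t+1}^2-N_0)/\gamma_t^2$. We quote the following result from [1, Thm. 1 and Sec. III-C], which builds on [2].

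**State evolution (SE).** *Let $\sigma_1^2=N_0+\beta\operatorname{Var}S$ and $\sigma_{t+1}^2=N_0+\beta\Psi(\sigma_t^2)$. For fixed $t$, the following hold in probability in the large-system limit. Both $\gamma_t^2$ and $\|\mathbf r^t\|^2/M_R$ tend to $\sigma_t^2$, and the empirical law of $(s_\ell,z_\ell^t)$ tends weakly to the law of $(S,S+\sigma_tZ)$.*

Since $\Psi$ is increasing and at most $\operatorname{Var}S$, the sequence $\sigma_t^2$ decreases to the largest solution $\sigma_\star^2$ of $\sigma^2=N_0+\beta\Psi(\sigma^2)$.

**Definition 1** ([1]). The MRT and the ERT are given by

$$\frac1{\beta^{\min}_{\mathcal O}}=\sup_{\sigma^2>0}\Psi'(\sigma^2),\qquad \frac1{\beta^{\max}_{\mathcal O}}=\sup_{\sigma^2>0}\frac{\Psi(\sigma^2)}{\sigma^2}.$$

Both are invariant under translation, rotation, and scaling of $\mathcal O$, and $\beta^{\min}_{\mathcal O}\le\beta^{\max}_{\mathcal O}$.

### C. When Is LAMA Optimal at Every Noise Level?

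Let $\mu$ be the posterior law of $s_1$ given $(\mathbf y,\mathbf H)$. Let $\hat\mu^t$ be the soft output of LAMA, that is, the posterior law of $S$ in the scalar channel with output $z_1^t$ and noise variance $\gamma_t^2$.

**Definition 2.** LAMA is *optimal* at $(\beta,N_0)$ if

$$\lim_{t\to\infty}\limsup_{M_T\to\infty}\mathbb E\|\mu-\hat\mu^t\|_{\rm TV}=0.$$

In that case LAMA attains both the error rate of the IO detector and the minimum MSE.

**Theorem 1.** *(i) If $\beta<\beta^{\min}_{\mathcal O}$, then LAMA is optimal for every $N_0>0$.*

*(ii) If $\beta>\beta^{\min}_{\mathcal O}$, then for a set of $N_0$ of positive measure, LAMA does not attain the minimum MSE and hence is not optimal.*

The proof is in Appendix A. Part (ii) concerns the MSE; we do not claim a strict loss in symbol error rate. Theorems 2–4 below are statements about $\Psi$ alone and do not use SE.

## III. The Smallest Recovery Thresholds

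The ERT is always at least one because $\Psi(\sigma^2)\le\sigma^2$. The slope of $\Psi$ can exceed one, so the question is how steep it can be.

### A. Lower Bounds for Every Constellation

We call a complex constellation *separable* if the real and imaginary parts of $S$ are independent.

**Theorem 2.** *(i) Every real constellation, and every separable complex constellation, satisfies $\beta^{\min}_{\mathcal O}\ge18/25=0.72$.*

*(ii) Every complex constellation satisfies $\beta^{\min}_{\mathcal O}\ge600/949>0.632$.*

The proof is in Appendix B. The slope $\Psi'$ is the mean square of the normalized posterior covariance, so it is large when this covariance has high peaks as a function of the observation. A moment inequality prevents those peaks from being narrow. A peak that is both high and wide forces the output density to be small beneath it. We quantify this trade-off by integration by parts.

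Theorems 1 and 2 and the mean value theorem give the following.

**Corollary 1.** *Let $\beta_0=0.72$ for real or separable constellations, and $\beta_0=0.632$ otherwise. If $\beta<\beta_0$, then LAMA is optimal at every noise level, and*

$$0\le\sigma_t^2-\sigma_\star^2\le(\beta/\beta_0)^{t-1}\beta\operatorname{Var}S .$$

The bound on the convergence rate is therefore also independent of the constellation.

### B. Lattice Constellations

Let $\Lambda\subset\mathbb R^d$ be a lattice with dual $\Lambda^*=\{k:k\cdot x\in2\pi\mathbb Z\text{ for all }x\in\Lambda\}$. Define

$$p_v(y)=\sum_{k\in\Lambda^*}e^{-v|k|^2/2}e^{ik\cdot y},\qquad j(v)=\big\langle|\nabla p_v|^2/p_v\big\rangle .$$

**Lemma 1.** *Let $\mathcal O_L$ consist of the points of $\Lambda$ in a cube of side $L$, equally likely. For all $0<v_1<v_2$,*

$$\liminf_{L\to\infty}\frac1{\beta^{\min}_{\mathcal O_L}}\ \ge\ 1+\frac{v_1^2\,j(v_1)-v_2^2\,j(v_2)}{d\,(v_2-v_1)} .$$

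The proof is in Appendix C. Appendix D applies the lemma to two lattices and obtains the next result.

**Theorem 3.** *(i) All sufficiently large equiprobable PAM constellations in a real system satisfy $\beta^{\min}_{\mathcal O}<0.7371$. The same holds for square QAM in a complex system.*

*(ii) For the hexagonal lattice and all sufficiently large $L$, we have $\beta^{\min}_{\mathcal O_L}<5/7<0.7143$.*

Thus Theorem 2(i) is within $2.4\%$ of the best possible bound, and it is false for complex constellations without separability. At any ratio $\beta\in[5/7,\,0.72)$, LAMA is optimal for all separable constellations at all noise levels, but fails to be optimal for large hexagonal ones at some noise levels.

## IV. The Largest Recovery Thresholds

In [1, Table II], the thresholds of QAM decrease as the constellation grows, and those of PSK level off. Other constellations behave very differently.

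**Theorem 4.** *Let the suprema range over all constellations of $M$ equally likely points in $\mathbb R^d$, where $d\in\{1,2\}$. As $M\to\infty$,*

$$\sup\beta^{\max}_{\mathcal O}\sim\frac{d\,M}{2\ln M},\qquad \sup\beta^{\min}_{\mathcal O}\sim\frac{d\sqrt\pi\,M}{(\ln M)^{3/2}} .$$

*Both asymptotics are attained by $\mathcal O=\{L,L^2,\dots,L^M\}$ when $L=L(M)$ is large enough.*

The proof is in Appendix E. In the geometric constellation, at most one point is in the process of being resolved at any noise level. For the converse, we show that a constellation with large thresholds must consist of a tight cluster and a few outliers. Resolving the farthest outlier then already costs the stated amount.

These constellations mark a limit and are not practical designs. Indeed, the I-MMSE relation [14] and the bound $\Psi(u)\le\min\{\operatorname{Var}S,\,u/\beta^{\max}_{\mathcal O}\}$ give, for $\sigma^2\le\operatorname{Var}S$,

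$$\frac2d\,I(S;S+\sigma Z)=\int_{\sigma^2}^\infty\frac{\Psi(u)}{u^2}\,du\le1+\frac{\ln(\operatorname{Var}S/\sigma^2)}{\beta^{\max}_{\mathcal O}} .$$

So any constellation with ERT of order $M/\ln M$ needs an SNR exponential in $M$ to convey a fixed fraction of $\ln M$ nats per symbol.

## V. The Methods and Prior Art

### A. Area Arguments

Theorem 1 follows the area method of [5], [7] and the chain rule over users in [4]. For real-valued systems, its content is largely known from [5]–[7]. We include a proof because we need it for complex, non-separable constellations, with no assumption on the number of fixed points.

### B. Inequalities Along the Heat Flow

Adding exact derivatives to an integrand until it has a sign is an established technique [15], [16]. What is new in Theorem 2(i) is its combination with Pearson's kurtosis inequality through a non-polynomial multiplier. This brings the bound close to the lattice value.

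### C. Sparse Estimation

The scale $\sqrt{2\ln M}$ behind Theorem 4 is the classical detection threshold for a point of probability $1/M$ [17]. It also governs AMP with sparse priors [12]. Theorem 4 shows that equiprobable constellations can reproduce this behavior and cannot improve on it.

## VI. Conclusions

The optimality condition of [1] can be made independent of the constellation. The best constant lies between $0.72$ and $0.7371$ for real systems, and is strictly smaller, but at least $0.632$, for complex systems. With $M$ equally likely points, constellation design can raise the ERT to order $M/\ln M$ and the MRT to order $M/(\ln M)^{3/2}$, and no further.

The exact infima remain open. We conjecture that they are the limits given by the integer lattice and the hexagonal lattice.

## Appendix A: Proof of Theorem 1

In this appendix, mutual information and the entropy $\mathsf H$ are measured in nats and multiplied by $2/d$. Limits are large-system limits unless stated otherwise.

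Let $\mathcal I(v)=I(S;S+\sqrt vZ)$. At noise variance $N$, let

$$\mathbf m=\mathbb E[\mathbf s\mid\mathbf y,\mathbf H],\qquad \mathcal E(N)=\frac{\mathbb E\|\mathbf H(\mathbf s-\mathbf m)\|^2}{M_R}\le\frac{M_T}{M_R}\operatorname{Var}S .$$

The I-MMSE relation [14] states that $\mathcal I'(v)=-\Psi(v)/v^2$ and that, at noise variance $N_0$,

$$\frac{I(\mathbf s;\mathbf y\mid\mathbf H)}{M_R}=\int_{N_0}^\infty\frac{\mathcal E(N)}{N^2}\,dN. \tag{1}$$

### Part (i)

For $\alpha\le\beta$, the equation $v=N+\alpha\Psi(v)$ has a unique solution $v(\alpha,N)$, which is smooth by the implicit function theorem. Put

$$\Phi(\alpha,N)=\alpha\mathcal I(v)+\ln(v/N)+N/v-1\quad\text{at }v=v(\alpha,N).$$

The right side is stationary in $v$, so $\partial_\alpha\Phi=\mathcal I(v)$ and $\partial_N\Phi=1/v-1/N$. Also, $\Phi$ vanishes at $\alpha=0$ and as $N\to\infty$. Hence

$$\Phi(\beta,N_0)=\int_0^\beta\mathcal I(v(\alpha,N_0))\,d\alpha=\int_{N_0}^\infty\Big(\frac1N-\frac1{v(\beta,N)}\Big)dN. \tag{2}$$

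*Step 1: an upper bound on the total information.* Let $\mathbf h$ be the first row of $\mathbf H$, and let $\mathbf m^-$ be the posterior mean computed without the first receiver. The variable $\zeta=\mathbf h(\mathbf s-\mathbf m^-)$ has variance $\eta=\mathbb E\|\mathbf s-\mathbf m^-\|^2/M_R$, and the receiver can compute $\zeta+n_1$. Estimating $\zeta$ linearly gives $\mathcal E(N)\le\eta N/(\eta+N)$.

After rescaling, the reduced system has the original form, with a noise variance that tends to $N$. Its minimum MSE is monotone in the noise variance and is at most the MSE of LAMA. By SE and the continuity of $v$, we get $\limsup\eta\le v(\beta,N)-N$. Thus

$$\limsup\mathcal E(N)\le N-N^2/v(\beta,N).$$

By (1), (2), and the reverse Fatou lemma,

$$\limsup I(\mathbf s;\mathbf y\mid\mathbf H)/M_R\le\Phi(\beta,N_0). \tag{3}$$

*Step 2: the information about one symbol.* Let $i(k)$ be the value of $I(s_1;\mathbf y\mid\mathbf H)$ in the system with $k$ transmitters and $M_R$ receivers. Revealing a symbol amounts to removing its transmitter. Therefore $i(k)$ is nonincreasing, and the chain rule gives $I(\mathbf s;\mathbf y\mid\mathbf H)=\sum_{k\le M_T}i(k)$.

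By SE and exchangeability, $(s_1,z_1^t)$ converges in law to $(S,S+\sigma_tZ)$. Data processing and lower semicontinuity of mutual information, followed by $t\to\infty$, give

$$\liminf i(k)\ge\mathcal I(v(\alpha,N_0))\quad\text{whenever }k/M_R\to\alpha\in(0,\beta].$$

Suppose that $i(M_T)\ge\mathcal I(\sigma_\star^2)+\delta$ along a subsequence, for some $\delta>0$. By monotonicity and Fatou's lemma, the left side of (3) is then at least

$$\int_0^\beta\max\{\mathcal I(v(\alpha,N_0)),\ \mathcal I(\sigma_\star^2)+\delta\}\,d\alpha>\Phi(\beta,N_0).$$

This contradicts (3). Hence $i(M_T)\to\mathcal I(\sigma_\star^2)$.

*Step 3: the posterior marginal.* Let $\tilde\mu$ be the mixture of $\hat\mu^t$, with weight $1-\delta$, and the uniform law on $\mathcal O$. The loss $-\ln\tilde\mu(s_1)$ is bounded and continuous in $(z_1^t,\gamma_t^2)$. So SE and Step 2 give

$$\limsup\mathbb E\,D_{\rm KL}(\mu\,\|\,\tilde\mu)\le\tfrac d2\big(\mathcal I(\sigma_\star^2)-\mathcal I(\sigma_t^2)\big)-\ln(1-\delta).$$

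Apply Pinsker's inequality, and let $t\to\infty$ and $\delta\to0$. This proves (i).

### Part (ii)

Let $v_\star(N)$ be the largest fixed point at noise variance $N$. The excess MSE of LAMA is $\mathbb E\|\hat{\mathbf s}^t-\mathbf m\|^2/M_T$. Suppose that at noise variance $N$ it vanishes in the iterated limit of Definition 2. We first show that

$$\mathcal E(N)\to N-N^2/v_\star(N). \tag{4}$$

Put $b=1-N/v_\star(N)\in[0,1)$, which is the iterated limit of $b_t$. Let $\mathbf e=\mathbf y-\mathbf H\mathbf m=\mathbb E[\mathbf n\mid\mathbf y,\mathbf H]$ and $\mathbf u^t=\mathbf r^t-\mathbf e/(1-b)$. Then

$$\mathbf u^{t+1}=b\,\mathbf u^t+(b_t-b)\mathbf r^t+\mathbf H(\mathbf m-\hat{\mathbf s}^{t+1}).$$

Divide all vector norms by $\sqrt{M_R}$. In the iterated limit, $\mathbf u^t$, $\mathbf r^t$, and the operator norm of $\mathbf H$ are bounded in probability, so the last two terms vanish in probability. Unrolling $k$ steps and then letting $k\to\infty$ shows that $\mathbf u^t$ vanishes too.

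By SE, it follows that $\|\mathbf e\|^2/M_R\to(1-b)^2v_\star=N^2/v_\star$ in probability. The convergence also holds in mean, because Jensen's inequality bounds the second moment of this quantity. Orthogonality gives $\mathcal E(N)=N-\mathbb E\|\mathbf e\|^2/M_R$, which proves (4).

Now suppose that (4) holds for almost every $N$. Then (1) and Fatou's lemma give

$$\mathcal A:=\int_0^\infty\Big(\frac1N-\frac1{v_\star(N)}\Big)dN\ \le\ \beta\,\mathsf H(S)=\int_0^\infty\frac{v-\nu(v)}{v^2}\,dv, \tag{5}$$

where $\nu(v)=v-\beta\Psi(v)$. Let $\underline\nu(v)=\min_{u\ge v}\nu(u)$. We have $v\le v_\star(N)$ if and only if $\underline\nu(v)\le N$. Writing the integrand of $\mathcal A$ as $\int_N^{v_\star(N)}v^{-2}dv$ and exchanging the integrals gives

$$\mathcal A=\int_0^\infty\frac{v-\max\{\underline\nu(v),0\}}{v^2}\,dv .$$

If $\nu(v_0)\le0$ for some $v_0>0$, then $\mathcal A=\infty$. Otherwise $0<\underline\nu\le\nu$. Since $\beta>\beta^{\min}_{\mathcal O}$, the derivative $\nu'$ is negative on some interval, and $\underline\nu<\nu$ there. Both cases contradict (5). ∎

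## Appendix B: Proof of Theorem 2

### Preliminaries

Rescale the scalar channel to $Y=X+W$, where $X=\sqrt d\,S/\sigma$ and $W\sim\mathcal N(0,\mathbf I_d)$. Let $p$ be the density of $Y$, and define

$$a=\mathbb E[W\mid Y]=-\nabla\ln p,\qquad U=W-a,\qquad \Sigma=\mathbb E[UU^{\rm T}\mid Y],\qquad T=\operatorname{tr}\Sigma .$$

The definition of $\Psi$ and the known formula for the derivative of the minimum MSE ([8, Prop. 9], and [18] for vectors) read

$$\frac{\Psi(\sigma^2)}{\sigma^2}=\frac{\mathbb E\,T}d,\qquad\Psi'(\sigma^2)=\frac{\mathbb E\operatorname{tr}\Sigma^2}d. \tag{6}$$

The derivatives of $\ln p(y)+|y|^2/2$ are the posterior cumulants of $X$. Since $U=\mathbb E[X\mid Y]-X$, we obtain, with $\kappa=\mathbb E[U|U|^2\mid Y]$,

$$\nabla a=\mathbf I-\Sigma,\qquad \nabla T=\nabla\!\cdot\Sigma=-\kappa,\qquad \Delta T=\mathbb E[|U|^4\mid Y]-T^2-2\operatorname{tr}\Sigma^2. \tag{7}$$

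Let $G$ be a $C^1$ vector field such that $G$ and its divergence grow at most polynomially. Integrating $\nabla\cdot(pG)$ gives

$$\mathbb E[\nabla\!\cdot G-a\cdot G]=0. \tag{8}$$

All fields used below qualify, because $X$ is bounded.

### Part (i)

For a separable constellation, $\Psi'$ is the average of the slopes of two real constellations. So it suffices to take $d=1$, write $V=\Sigma>0$, and prove $\mathbb EV^2\le C:=25/18$.

Let $w=V'/V$. Both $w$ and $w'$ are bounded in terms of the diameter of the support of $X$. Expanding $\mathbb E[(U^2-V-\kappa U/V)^2\mid Y]\ge0$ gives Pearson's inequality, $\mathbb E[U^4\mid Y]\ge V^2+\kappa^2/V$. Together with (7), this yields

$$a'=1-V,\qquad V'=wV,\qquad w'\ge-2V. \tag{9}$$

Put $x=V^{1/3}$. For $V\le8$ define

$$h=\tfrac3{20}x^4,\qquad R=C+x^3+\tfrac8{25}x^4 .$$

For $V\ge8$, continue both functions by their tangent lines:

$$h=\tfrac25V-\tfrac45,\qquad R=C-\tfrac{128}{75}+\tfrac{139}{75}V .$$

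Take $G=hw-Ra-\frac C3a^3$. With dots denoting derivatives in $V$,

$$G'-aG=V\dot h\,w^2-(h+V\dot R)\,aw+hw'+(V-1)R+\big(R+C(V-1)\big)a^2+\tfrac C3a^4 .$$

Both $h$ and $\dot h$ are positive. We use $w'\ge-2V$ and minimize over $w$ to get

$$G'-aG+C-V^2\ \ge\ \tfrac C3a^4-Ba^2+A, \tag{10}$$

where

$$A=(V-1)R-2Vh-V^2+C,\qquad B=\frac{(h+V\dot R)^2}{4V\dot h}-R-C(V-1).$$

By (8), it is enough to show that the right side of (10) is nonnegative. This holds if $A\ge0$ everywhere and $B^2\le\frac{50}{27}A$ wherever $B>0$.

*The range $V\ge8$.* Here

$$A=\tfrac4{75}V^2-\tfrac{257}{450}V+\tfrac{128}{75},\qquad B=\tfrac2{5V}-\tfrac{41}{75}-\tfrac{619}{9000}V .$$

The quadratic $A$ has negative discriminant, and $B<0$.

*The range $V\le8$.* Here $0<x\le2$, $A=x^3A_0(x)$, and $B=x^2B_0(x)$, with

$$A_0=\tfrac7{18}-\tfrac8{25}x+\tfrac1{50}x^4,\qquad B_0=\tfrac54-\tfrac{341}{360}x+\tfrac{6889}{72000}x^2 .$$

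The minimum of $A_0$ is at $x^3=4$ and equals $\frac7{18}-\frac6{25}4^{1/3}>0.007$. The convex function $B_0$ is negative at $1.6$ and at $2$, and hence between them.

It remains to show that $P=\frac{50}{27}A_0-xB_0^2$ is positive on $[0,1.6]$. In powers of $z=x-1$, with each coefficient accurate to $10^{-5}$,

$$P=0.00584-0.00086z+0.17700z^2-0.35479z^3+0.17252z^4-0.00915z^5 .$$

For $-1\le z\le0$, every term is nonnegative. For $0\le z\le0.6$,

$$P\ge0.005+z^2\,(0.176-0.355z+0.166z^2).$$

The quadratic in parentheses decreases on $[0,0.6]$ and exceeds $0.02$ at $z=0.6$. This proves (i).

### Part (ii)

Let $d=2$, and set

$$D=\mathbb E\operatorname{tr}\Sigma^2,\qquad J=\mathbb E|a|^2,\qquad Q=\mathbb E[a^{\rm T}\Sigma a],\qquad k=\mathbb E[\kappa\cdot a].$$

Then $\mathbb ET=2-J$. Applying (7) and (8) to the fields $\Sigma a$, $\nabla T$, and $|a|^2a$ gives, in this order,

$$k=2-J-D-Q,\qquad \mathbb E(|U|^2-T)^2=2D-k,\qquad \mathbb E|a|^4=4J-2Q-\mathbb E[T|a|^2].$$

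Since $\mathbb E|a|^4\ge J^2$ and $T|a|^2\ge a^{\rm T}\Sigma a$, the third identity implies $3Q\le4J-J^2$. The first two imply

$$0\le\mathbb E\big(|U|^2-T+\tfrac72\,a\cdot U\big)^2=2D+6k+\tfrac{49}4Q=6(2-J)+\tfrac{25}4Q-4D .$$

Therefore

$$4D\le12+\tfrac73J-\tfrac{25}{12}J^2\le\tfrac{949}{75}.$$

By (6), $\Psi'=D/2\le949/600$. ∎

## Appendix C: Proof of Lemma 1

Let $S$ be uniform on $\mathcal O_L$, and let $g_L$ be the density of $Y=S+\sqrt v\,W$. Since $\mathbb E[W\mid Y]=-\sqrt v\,\nabla\ln g_L(Y)$, orthogonality gives

$$\Psi(d\cdot v)=d\cdot v-v^2\,\mathbb E|\nabla\ln g_L(Y)|^2 .$$

By Poisson summation, $p_v$ is proportional to $\sum_{x\in\Lambda}e^{-|y-x|^2/2v}$. It is the density of $\sqrt v\,W$ modulo $\Lambda$ with respect to the uniform probability measure.

As $L\to\infty$, the distance from $S$ to the boundary of the cube tends to infinity in probability. Hence $\nabla\ln g_L(Y)\to\nabla\ln p_v(\sqrt v\,W)$ in probability. The fourth moments are at most $\mathbb E|W|^4/v^2$, so the second moments converge. Thus $\Psi(d\cdot v)\to d\cdot v-v^2j(v)$.

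The lemma follows because $\sup\Psi'$ is at least the slope of any chord of $\Psi$. ∎

## Appendix D: Proof of Theorem 3

### Part (i)

Take $\Lambda=2\pi\mathbb Z$ and $q=e^{-v}$. Jacobi's triple product gives

$$\ln p_v(y)=\text{const}+2\sum_{k\ge1}\frac{(-1)^{k-1}}k\,\frac{q^{k/2}}{1-q^k}\cos ky .$$

By Parseval's identity,

$$j(v)=\langle p_v'\,(\ln p_v)'\rangle=2\sum_{k\ge1}(-1)^{k-1}\frac{k\,q^{k(k+1)/2}}{1-q^k}=2\sum_{n\ge1}c_nq^n .$$

Here $(c_1,c_2,c_3,c_4)=(1,1,-1,1)$, and $|c_n|\le\sum_{k(k+1)/2\le n}k\le n$. Letting $v_1,v_2\to v$ in Lemma 1 gives

$$\liminf_{L\to\infty}\frac1{\beta^{\min}_{\mathcal O_L}}\ge1+2v\sum_{n\ge1}c_n(nv-2)q^n .$$

At $v=\ln24$, the first four terms of the sum add up to more than $0.056135$. The remaining terms have total absolute value below $10^{-5}$. The right side therefore exceeds $1.3567$, and $1/1.3567<0.7371$. Square QAM has the same MRT as its PAM factor.

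### Part (ii)

We bound $j$ from below at one noise level and from above at another, by comparing $\ln p_v$ with a trigonometric polynomial.

*Step 1: a two-sided bound.* Write $p=p_v$. For a smooth periodic function $f$, put

$$\mathcal Q=2\langle\nabla p\cdot\nabla f\rangle-\langle p|\nabla f|^2\rangle,\qquad\Xi=\nabla\cdot(\nabla p-p\nabla f).$$

Then

$$j-\mathcal Q=\langle p\,|\nabla(\ln p-f)|^2\rangle=\max_g\big\{-2\langle\Xi g\rangle-\langle p|\nabla g|^2\rangle\big\},$$

where $g$ ranges over smooth periodic functions. Replacing $p$ in the last term by its extreme values gives

$$\mathcal Q+\frac{\|\Xi\|_{-1}^2}{\max p}\ \le\ j\ \le\ \mathcal Q+\frac{\|\Xi\|_{-1}^2}{\min p},\qquad\|\Xi\|_{-1}^2=\sum_{k\ne0}\frac{|\hat\Xi(k)|^2}{|k|^2}. \tag{11}$$

*Step 2: expansion in shells.* Scale the lattice so that the shortest nonzero vectors of $\Lambda^*$ have length one. Let $u_n=\sum_{|k|^2=n}e^{ik\cdot y}$, and let $K_n\le6n$ be the number of its terms for $n\ge1$. The nonempty shells with $1\le n\le16$ are $1,3,4,9,12,16$, with six vectors each, and $7,13$, with twelve each.

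With $\epsilon=e^{-v/2}$, we have $p=\sum_n\epsilon^nu_n$. Counting sums of vectors gives the coefficients in $u_lu_m=\sum_nc_{lm}^nu_n$:

$$\begin{aligned}
u_1^2&=6+2u_1+2u_3+u_4, & u_1u_3&=2u_1+2u_4+u_7,\\
u_3^2&=6+2u_3+2u_9+u_{12}, & u_1u_4&=u_1+2u_3+u_7+u_9,\\
u_4^2&=6+2u_4+2u_{12}+u_{16},\qquad & u_3u_4&=2u_1+u_7+u_{13}.
\end{aligned}$$

Since $\Delta u_n=-nu_n$, we also have $\nabla u_l\cdot\nabla u_m=\sum_n\frac{l+m-n}2c_{lm}^nu_n$. For $f=f_1u_1+f_3u_3+f_4u_4$, this gives exactly

$$\begin{aligned}
\mathcal Q/6={}&2(\epsilon f_1+3\epsilon^3f_3+4\epsilon^4f_4)-(1+\epsilon-\epsilon^3-\epsilon^4)f_1^2\\
&-3(1+\epsilon^3-\epsilon^9-\epsilon^{12})f_3^2-4(1+\epsilon^4-\epsilon^{12}-\epsilon^{16})f_4^2\\
&-6(\epsilon-\epsilon^7)f_1f_3-4(\epsilon+\epsilon^3-\epsilon^7-\epsilon^9)f_1f_4-12(\epsilon-\epsilon^{13})f_3f_4 .
\end{aligned}$$

Let $\tilde p=1+\epsilon u_1+\epsilon^3u_3+\epsilon^4u_4$, and define $\tilde\Xi$ with $\tilde p$ in place of $p$. Then $\tilde\Xi=\sum_{n=1}^{16}\xi_nu_n$ and $\|\tilde\Xi\|_{-1}^2=\sum K_n\xi_n^2/n$, where, for nonempty shells,

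$$\xi_n=-n\epsilon^n\,\mathbf 1_{n\le4}+\sum_{l\in\{0,1,3,4\}}\ \sum_{m\in\{1,3,4\}}\frac{m+n-l}2\,c_{lm}^n\,\epsilon^lf_m .$$

In particular,

$$\begin{aligned}
\xi_7&=\epsilon(\tfrac92f_3+5f_4)+\epsilon^3(\tfrac52f_1+4f_4)+\epsilon^4(2f_1+3f_3),\\
\xi_9&=6\epsilon f_4+9\epsilon^3f_3+3\epsilon^4f_1 .
\end{aligned}$$

*Step 3: evaluation.* We make the following choices. The coefficients of $f$ are exact, and the last three columns are rounded.

| $v$ | $\epsilon$ | $(f_1,f_3,f_4)$ | $\mathcal Q$ | $\xi_7$ | $\xi_9$ |
|---|---|---|---|---|---|
| $v_1=\ln25$ | $1/5$ | $(0.184,\,-0.0245,\,-0.0102)$ | $0.216781$ | $-0.02843$ | $-0.01312$ |
| $v_2=\ln49$ | $1/7$ | $(0.1323,\,-0.0142,\,-0.0062)$ | $0.112576$ | $-0.01257$ | $-0.00552$ |

In the first row, $\xi_7$ and $\xi_9$ alone give $\|\tilde\Xi\|_{-1}\ge0.0387$. In the second row, every other coefficient satisfies $|\xi_n|<3\cdot10^{-4}$, so $\|\tilde\Xi\|_{-1}\le0.01711$.

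In both rows, $\|p-\tilde p\|_\infty<2\cdot10^{-4}$, $\|\nabla(p-\tilde p)\|_2<1.2\cdot10^{-4}$, and $\|\nabla f\|_2<1/2$. Hence

$$\|\Xi-\tilde\Xi\|_{-1}\le\|\nabla(p-\tilde p)\|_2+\|p-\tilde p\|_\infty\|\nabla f\|_2<3\cdot10^{-4}.$$

Each of $u_1,u_3,u_4$ has the form $|1+e^{i\theta}+e^{i\theta'}|^2-3$, and so lies in $[-3,6]$. Thus $\max p\le2.258$ in the first row and $\min p\ge0.561$ in the second. By (11),

$$j(v_1)\ge0.21678+\frac{0.0384^2}{2.258}>0.2174,\qquad j(v_2)\le0.112577+\frac{0.01741^2}{0.561}<0.11312 .$$

Lemma 1 now gives

$$\liminf_{L\to\infty}\frac1{\beta^{\min}_{\mathcal O_L}}\ge1+\frac{2.2525-1.7134}{1.3459}>1.4 .$$

This proves (ii). ∎

## Appendix E: Proof of Theorem 4

We use the notation of Appendix B and put $\lambda=\sqrt{2\ln M}$. For a constellation of $M$ equally likely points, let

$$\Theta_1=M\sup\mathbb ET,\qquad\Theta_2=M\sup\mathbb E\operatorname{tr}\Sigma^2,$$

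where the suprema are over all scalings of the constellation. By (6), $\beta^{\max}_{\mathcal O}=dM/\Theta_1$ and $\beta^{\min}_{\mathcal O}=dM/\Theta_2$. In particular, $\Theta_1\le\Theta_2$. We must show that

$$\inf\Theta_1\sim\lambda^2,\qquad\inf\Theta_2\sim\lambda^3/\sqrt{8\pi}. \tag{12}$$

### The construction

The points $L,\dots,L^M$ are real. So $T=V$ and $\operatorname{tr}\Sigma^2=V^2$, where $V$ is the posterior variance in the real channel.

Fix $M$, let $L\to\infty$, and scale the constellation arbitrarily for each $L$. Along a subsequence, there is an index $k$ with the following properties. The first $k-1$ points tend to $0$. The $k$th point tends to some $r\in[0,\infty]$. Each later point moves infinitely far from all the others.

Given the transmitted index and the noise, $V$ converges, and its limit is zero if the transmitted point escapes to infinity. The bound $\mathbb EV^4\le\mathbb E|W|^8$ gives uniform integrability. If $r=\infty$, then $M\,\mathbb EV$ and $M\,\mathbb EV^2$ tend to zero. Otherwise their limits are

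$$r^2\int f_1(1-\omega)\,dy\qquad\text{and}\qquad r^4\int f_1\,\omega(1-\omega)^2\,dy, \tag{13}$$

where $f_0=(k-1)\varphi(y)$, $f_1=\varphi(y-r)$, and $\omega=f_1/(f_0+f_1)$.

The first expression is at most $r^2$. Since $\omega'=r\omega(1-\omega)$ and $f_1\le1/\sqrt{2\pi}$, the second is at most $r^3/\sqrt{8\pi}$. These bounds suffice for $r\le(1+\delta)\lambda$, where $\delta>0$ is fixed.

For $r>(1+\delta)\lambda$, choose $\theta>0$ with $1-\theta>(1+\delta)^{-2}$. Both expressions in (13) are at most

$$r^4\int f_0^\theta f_1^{1-\theta}\,dy\le r^4M^\theta e^{-\theta(1-\theta)r^2/2}\le r^4e^{-cr^2},$$

where $c>0$ depends only on $\delta$. This tends to zero as $M\to\infty$, uniformly in such $r$.

Since $\delta$ is arbitrary, taking $L$ large enough for each $M$ gives both upper bounds in (12).

### The converse

If $\Theta_1>\lambda^3$, both lower bounds in (12) hold. So assume $\Theta_1\le\lambda^3$. All estimates below are uniform over such constellations.

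*Step 1: the constellation is a cluster with few outliers.* Translate, rotate, and scale so that $\mathbb EX=0$ and a point of largest norm is $x_*=\rho\,\mathbf e_1$.

First take $\rho=1$. On the ball $|y|\le1$, the density $\varphi(y-x)$ is bounded below by a constant for every point $x$. Therefore

$$\mathbb ET=\int\frac1M\sum_x\big|x-\mathbb E[X\mid Y=y]\big|^2\varphi(y-x)\,dy\ge c\,\mathbb E|X|^2$$

for an absolute constant $c>0$. Rescaling, we obtain for every $\rho$

$$\mathbb E|X|^2=O(\rho^2\lambda^3/M). \tag{14}$$

Fix $\delta\in(0,1/8)$ and $K>1$, and let $\rho\in[\lambda/2,\lambda]$. Call a point *inner* if $|x|\le\delta\rho$, and *outer* otherwise. By (14), there are $O(\lambda^3)$ outer points.

*Step 2: the posterior near the farthest point.* Let $p_{\rm in}$ and $p_{\rm out}$ be the sums of $\varphi(y-x)$ over the two groups, so that $Mp=p_{\rm in}+p_{\rm out}$. Uniformly for $|y-x_*|\le K$,

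$$\varphi(y-x_*)\le p_{\rm out}=O(\lambda^3),\qquad p_{\rm in}\sim M\varphi(y)=(2\pi)^{-d/2}e^{(\lambda^2-|y|^2)/2}. \tag{15}$$

The first claim is immediate. For the second, an inner point satisfies

$$\big|y\cdot x-|x|^2/2\big|\le2\lambda|x|\le4\delta\ln M$$

when $M$ is large. Hence $|\varphi(y-x)/\varphi(y)-1|\le2\lambda|x|M^{4\delta}$. By (14) and $\delta<1/8$, the average of this bound over the points tends to zero.

Conditioned on the inner group, the posterior mean is within $\delta\rho$ of $0$. Conditioned on the outer group, it is within $(\delta+o(1))\rho$ of $x_*$. The reason is that the outer points farther than $\delta\rho$ from $x_*$ have total relative weight $O(\lambda^3e^{-(\delta\rho-K)^2/2})=o(1)$.

Let $\omega=p_{\rm out}/(Mp)$ be the posterior probability of the outer group.

*Step 3: the ERT.* Take $\rho=(1-\delta)\lambda$. By (15), $\omega=o(1)$ on the ball $|y-x_*|\le K$. The posterior mean there has norm at most $(\delta+o(1))\rho$. Counting only the error made when $x_*$ is sent, we get

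$$\Theta_1\ge(1-o(1))\,\Pr(|W|\le K)\,(1-\delta)^4\lambda^2 .$$

*Step 4: the MRT.* Take $\rho=\lambda$. Consider the segment $|y_1-\lambda|\le\delta$, with $|y_2|\le K-1$ fixed if $d=2$. By (15), $\omega$ is $o(1)$ at its left end and $1-o(1)$ at its right end.

Let $\Gamma$ be the first coordinate of the outer conditional mean minus that of the inner one. Step 2 gives $\Gamma\ge(1-2\delta-o(1))\lambda$. Differentiating $\omega$ and using the law of total variance, we have

$$\partial_1\omega=\omega(1-\omega)\Gamma,\qquad\Sigma_{11}\ge\omega(1-\omega)\Gamma^2 .$$

It follows that

$$Mp\operatorname{tr}\Sigma^2\ \ge\ \frac{p_{\rm out}}\omega\,\Sigma_{11}^2\ \ge\ \varphi(y-x_*)\,\Gamma^3\,(1-\omega)\,\partial_1\omega .$$

The integral of $(1-\omega)\partial_1\omega$ along the segment is $1/2-o(1)$. Integrating also over $y_2$ when $d=2$, we obtain in both cases

$$\Theta_2\ge(1-o(1))\,\Pr(|W_1|\le K-1)\,\frac{e^{-\delta^2/2}}{\sqrt{8\pi}}\,(1-2\delta)^3\lambda^3 .$$

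Let $M\to\infty$, and then $K\to\infty$ and $\delta\to0$, in Steps 3 and 4. This proves (12). ∎
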